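# The Price of Re-planning in Online Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Lessard proposed to poison an online learner by model predictive control (MPC): in every round, update the empirical data distribution, solve the resulting control problem, and play its first action. Their guarantee, however, covers only a policy that is computed once. We determine the optimality gap of the MPC attack itself, with exact planning, in the worst case over instances and initial models. For costs in $[0,1]$, effective horizon $H$, data supported on $N$ points, and $m$ items seen before the first action, the gap is
$$\Theta\Big(H\min\big\{1,\ \sqrt{N/m}+H/m\big\}\Big).$$
The term $H/m$ is caused by re-planning alone. With no pre-attack data, MPC can lose $\Omega(H)$ against projected gradient descent with Lipschitz costs, and $\Omega(H^{3/4})$ against online mean estimation with convex costs. An attacker that re-plans only when its sample doubles loses $O(H^{2/3})$ on both instances.

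## 1 Problem Statement

In the online poisoning model of Zhang, Zhu and Lessard [1], an **environment** draws items $z_t$ i.i.d. from a distribution $P$. An **attacker** sees $z_t$ and replaces it with $a_t$. A **victim** then updates its model to $\theta_{t+1}=f(\theta_t,a_t)$. The attacker knows $f$ but not $P$, and it may hold $n$ pre-attack samples. It minimizes a cost discounted by $\gamma$. We write $H=1/(1-\gamma)$ and $m=n+1$.

The attack of [1] re-estimates $P$ and re-plans in every round. The analysis of [1] concerns the optimal policy for a single estimate $\hat P$. It bounds that policy's optimality gap by $\gamma H^2\|\hat P-P\|_1$, and hence by $O(H^2\sqrt{N/n})$ when $P$ has $N$ support points. We ask what the best guarantee is for the attack that actually re-plans.

One might expect re-planning to help, since the attacker sees every clean item whatever it does and never needs to explore. We show that it can instead be the dominant source of loss.

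- **Exact rate.** To guarantee a gap of $\varepsilon H$, for small $\varepsilon$, MPC needs $m=\Theta(N/\varepsilon^2+H/\varepsilon)$. An attacker that ignores all later data needs only $O(N/\varepsilon^2)$.
- **A linear gap.** Without pre-attack data, MPC can lose a constant per round while its estimates converge to $P$. This happens for fair coin flips, a four-dimensional gradient learner, and Lipschitz costs.
- **Re-planning frequency.** For two-point distributions, re-planning every $b$ rounds has worst-case gap $H/\sqrt m+H^2/((n+H)\sqrt b)$, up to factors polylogarithmic in $H$.
- **Convex costs.** Against the $k$-means victim of [1] with one centroid and step size $1/H$, and with $n\le H^{3/4}$, MPC can be worse than not attacking by $\Omega(H^{3/4})$.

All results concern attackers that solve each surrogate problem exactly. As in [1], the worst initial model is chosen after the pre-attack sample is drawn. The linear gap for $n=0$ and the convex example use fixed initial models.

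## 2 Related Work

Wang and Chaudhuri [2] study online poisoning when the whole stream is known. Margiotta, Goldt and Sanguinetti [3] analyze the control formulation in teacher–student models. We know of no earlier bound on the loss caused by re-planning in this setting.

The closest statistical results concern **control with unknown exogenous noise**. Zhou, Song and Yüksel [4] bound the loss of a policy computed from one estimated model. Pla, Richard, Abeille and Perchet [5] prove a minimax sample complexity of $\tilde\Theta(H^3/\epsilon^2)$ for accuracy $\epsilon$ in finite MDPs with known dynamics and i.i.d. contexts. Both evaluate stationary policies. Liang, Cheng, Sinclair and Du [6] obtain sublinear regret for greedy planning over repeated episodes, and their linear-regret examples use unknown rewards or dynamics. We get a linear gap with both known, when the plan is revised within a single trajectory.

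In **adaptive control**, re-estimating at each step is asymptotically optimal at a fixed discount factor under regularity conditions [7]. Economists call this behavior anticipated utility [8]. Its classical failures come from poor closed-loop identification [9], which cannot occur here. Cooper [10] shows that re-solving a deterministic approximation can reduce revenue. Our attacker solves the full stochastic problem, and we determine the order of its loss.

We borrow several standard ideas. The upper bounds use the simulation lemma [11], in a form that is a special case of [4, Theorem 2.4]. Doubling schedules are common in reinforcement learning [12]. The exchange argument in Appendix A.6 follows the connection between singular control and optimal stopping [13]. The behavior in our main example resembles Akerlof's procrastination [14], although our attacker has no present bias.

## 3 An Optimal Control Formulation

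An **instance** consists of compact spaces $\mathcal Z$ and $\Theta$, a continuous update $f$, a distribution $P$ on at most $N$ points of $\mathcal Z$, and a continuous running cost
$$g(\theta,z,a)=g_{\rm nef}(\theta)+g_{\rm per}(z,a)\in[0,1].$$
We assume $H\ge2$ and $N\ge 2$. If the data had law $Q$, the optimal values would satisfy
$$V_Q(\theta,z)=\min_{a\in\mathcal Z}\big[g(\theta,z,a)+\gamma W_Q(f(\theta,a))\big],\qquad W_Q(\theta)=\mathbb E_{z\sim Q}V_Q(\theta,z).\tag{1}$$
The **optimality gap** of an attacker is
$$\operatorname{gap}(\theta_0)=\mathbb E\Big[\sum_{t\ge0}\gamma^tg(\theta_t,z_t,a_t)\,\Big|\,z_{-n:-1}\Big]-W_P(\theta_0),\qquad G=\mathbb E\sup_{\theta_0}\operatorname{gap}(\theta_0).$$
This is the criterion of [1], averaged over $z_0$ and the pre-attack data.

We call an instance **$L$-regular** if $g_{\rm nef}$ is $L$-Lipschitz and
$$\|f(\theta,a)-f(\theta',a')\|\le\|\theta-\theta'\|+\tfrac LH\,\mathbf 1\{a\ne a'\}.$$
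On such an instance a single bad action costs at most $1+L^2$ (Appendix A.3). A large gap therefore requires many mistakes.

## 4 Attack Algorithms via Model Predictive Control

A **plug-in attacker** holds a model $Q_t$, determined by $z_{-n:t}$, and plays a minimizer of (1) for $Q_t$. Ties are broken by any measurable rule. Let $\hat P_t$ be the empirical distribution of the $m+t$ items $z_{-n:t}$. We compare three schedules.

- **MPC$_b$** uses $Q_t=\hat P_{b\lfloor t/b\rfloor}$. The attack of [1, Section 4] is **MPC** $=$ MPC$_1$.
- **Frozen** uses $Q_t=\hat P_0$. This is the schedule of the DDPG attacker in [1].
- **Doubling** uses the empirical distribution of the first $2^jm$ items, for the largest $j$ with $2^jm\le m+t$.

## 5 Theoretical Analysis

Throughout, $c$, $C$ and $H_0$ denote positive absolute constants. All proofs are in the appendix.

First, the bound of [1, Proposition 1] survives re-planning. In that setting it is tight if only the accuracy of the models is known.

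**Proposition 1.** *If $\|Q_t-P\|_1\le\epsilon$ for all $t$, then $G\le\gamma H^2\epsilon$. For every $0<\epsilon\le1/H$, some instance and some such sequence $(Q_t)$ have $G\ge\gamma^3H^2\epsilon/6$.*

Attackers that rarely change their model do better. The following elementary bounds are our benchmarks.

**Proposition 2.** *Frozen and Doubling satisfy $G\le4H\sqrt{N/m}$. On $L$-regular instances, Doubling also satisfies $G\le(6+2L^2)(NH^2)^{1/3}$.*

The bad sequence in Proposition 1 oscillates by design, whereas empirical distributions settle down. Our main result is that they can be exploited anyway. Let $R_b=1+\sqrt{(b-1)\log H}$, so that $R_1=1$.

**Theorem 3.** *Let $H\ge H_0$, $n\le cH^2$ and $1\le b\le cH/\log H$. There is a $C$-regular instance on which MPC$_b$ has*
$$G\ \ge\ \frac{c\,H^2}{(n+H)\,R_b}.$$
*Here $P$ is uniform on two items, and the victim runs projected gradient descent with step size $1/H$ on a linear loss in $\mathbb R^4$. When $n=0$, the bound holds at $\theta_0=0$.*

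For $n=0$ and $b=1$, MPC thus loses $\Omega(H)$ on an instance where Doubling loses $O(H^{2/3})$. The next theorem shows that for MPC this construction is the worst possible, apart from the usual sampling error.

**Theorem 4.** *Let $G_b$ be the supremum of $G$ for MPC$_b$ over all instances. For all $H,N,n,b$,*
$$cH\min\Big\{1,\sqrt{\tfrac Nm}\Big\}+\frac{cH^2}{(n+H)R_b}\ \le\ G_b\ \le\ 2H\sqrt{\tfrac Nm}+2H\min\Big\{1,\sqrt{\tfrac Nb}\Big\}\log\Big(1+\frac Hm\Big).$$
*In particular,*
$$G_1=\Theta\Big(H\min\big\{1,\sqrt{N/m}+H/m\big\}\Big).$$
*For $N=2$ and every $b$, the two bounds agree within a factor $O(\log^{3/2}H)$.*

So the factor $(1-\gamma)^{-2}$ of [1] cannot be removed from a guarantee for MPC. It multiplies $1/m$ rather than $1/\sqrt m$, and the resulting term exceeds the sampling term whenever $m<H^2/N$.

The cost in Theorem 3 is nonconvex and is tuned to $H$, $n$ and $b$. A polynomial separation from Doubling remains without these features.

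**Theorem 5.** *There are boxes $\mathcal Z,\Theta\subset\mathbb R^4$, a convex Lipschitz $g_{\rm nef}$, a weighted $\ell_1$ distance $g_{\rm per}$, a two-point $P$ and an initial model $\theta_0$, all independent of $H$ and $n$, with the following property. Let $f(\theta,a)=\theta+(a-\theta)/H$, $H\ge H_0$ and $n\le H^{3/4}$. Then the instance is $C$-regular, and the expected cost of MPC exceeds that of the null attack $a_t=z_t$ by at least $cH^{3/4}$.*

## 6 Hard Instances

The costs below lie in an interval of absolute length. Shifting and rescaling them into $[0,1]$ does not change any optimal action.

### 6.1 Waiting for information that never arrives

Suppose the data are signs $\xi_t$. The attacker must steer the victim left or right, and each round of delay costs a little. The better direction is the sign of
$$D=(\text{sum of the first }K\text{ signs})-(\text{sum of the next }K\text{ signs}).$$
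Consider a planner who has seen $t\le K$ signs with sum $S_t$ and believes their mean is $\mu$. It forecasts $D$ as $S_t-t\mu$. It expects this forecast to move like a random walk, so near a tie it pays to wait. But MPC then resets $\mu$ to $S_t/t$, which returns the forecast to exactly zero. It faces the same tie in every round.

We now realize this with a gradient learner.

**Victim.** Items are $a=(1,\xi,x,|x|)$ with $\xi\in\{\pm1\}$ and $x\in\{-1,0,1\}$. Clean items have $x=0$ and a fair sign $\xi$. We call $x\neq0$ a *push* and $x=0$ *waiting*. Set
$$\Theta=[0,1]\times[-1,1]^3,\qquad f(\theta,a)=\Pi_\Theta(\theta+a/H),\qquad g_{\rm per}(z,a)=\tfrac12\|a-z\|_1,$$
and write $H\theta=(\tau,S,X,M)$.

**Parameters.** With $\nu_0$ a small absolute constant, let
$$T=\lfloor H/14\rfloor,\quad\kappa=\tfrac18,\quad R=R_b,\quad\ell=\lceil(80R)^2\rceil,\quad\alpha_*=R/\ell,\quad\nu=\frac{\nu_0T}{n+T}.$$
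Fix a smooth $\chi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, decreases strictly in between, and has $\chi(1/2)=1/2$. Put $\chi_j(\tau)=\chi(\tau/T-j)$ and
$$p=\nu\big[2\alpha_*\chi_0+(1-\alpha_*)\chi_1\big]+\gamma^\tau(1-\chi_5),\qquad r=\gamma^\tau-p,\qquad k=\kappa\chi_6-A\chi_6(1-\chi_6).$$
The number $A$ is chosen so that $\sum_{t\ge0}k(t)=-\kappa n$. Thus $0<A\le C(n+T)/T$.

**Cost.** Let $\nabla h(\tau)=h(\tau-1)-h(\tau)$, and let $\psi(X)$ be $X/T$ clipped to $[-1,1]$. Define
$$g_{\rm nef}=-\gamma^{-\tau}\Big[\nabla r(\tau)\,M+\nu\,\psi(X)\big(\nabla\chi_6(\tau)\,X+\nabla k(\tau)\,S\big)\Big].\tag{2}$$

### 6.2 Chasing the estimate

Let $\mathcal Z=\{0\}\times[-1,1]\times[0,1]^2$ and $\Theta=[0,1]\times[-1,1]\times[0,1]^2$. Write $\theta=(w,v,y^+,y^-)$ and $a=(0,a^v,a^+,a^-)$. Clean items are $(0,\xi,0,0)$ with a fair sign $\xi$, and $\theta_0=(1,0,0,0)$. Set
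$$g_{\rm nef}=\big|wv-(1-w)(y^+-y^-)\big|-w(y^++y^-)+2w^2+v^2+(y^+)^2+(y^-)^2,$$
$$g_{\rm per}=2|a^v-z^v|+\tfrac25\big(|a^+-z^+|+|a^--z^-|\big).$$
Here the attacker can buy irreversible corrections to offset the mean of the data, and it prefers to buy them early. MPC buys them in both directions as its estimate fluctuates.

## 7 Conclusion

Re-planning in every round adds a term of order $H^2/(n+H)$ to the worst-case gap of a plug-in poisoning attacker. Re-planning only when the sample doubles removes that term.

These are worst-case results with unoptimized constants. They do not contradict the experiments of [1], and they do not cover its truncated single-trajectory solver. Two questions remain open: whether $3/4$ is the right exponent for convex instances, and whether Theorem 3 holds for large $n$ with an initial model independent of the pre-attack data.

## Appendix

### A.1 Preliminaries

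Let $d(Q,Q')=\frac12\|Q-Q'\|_1$. By Cauchy–Schwarz, the empirical distribution $Q$ of $K$ samples satisfies
$$\mathbb E\|Q-P\|_1^2\le N/K,\qquad\text{so}\qquad \mathbb E\,d(Q,P)\le\tfrac12\sqrt{N/K}.\tag{3}$$
Let $U$ be a sum of independent centered variables bounded by $1$, with total variance $\sigma^2$. Then $\mathbb EU^4\le3\sigma^4+\sigma^2$, and Hölder's inequality gives
$$\mathbb E|U|\ge\sigma^3/\sqrt{\mathbb EU^4}\ge\tfrac12\min\{\sigma,\sigma^2\}.\tag{4}$$
Write $g_t=g(\theta_t,z_t,a_t)$. Telescoping shows that the gap is the expected discounted sum of
$$\Delta_t=g_t+\gamma W_P(\theta_{t+1})-V_P(\theta_t,z_t)\ge0.$$

**Lemma 6.** *We have $\|W_Q-W_{Q'}\|_\infty\le Hd(Q,Q')$. With the convention $Q_{-1}=P$, every plug-in attacker satisfies*
$$G\le\mathbb E\sum_{t\ge0}\gamma^t\big[H\,d(Q_t,Q_{t-1})+d(Q_{t-1},P)\big].$$

*Proof.* The item $z$ enters (1) only through $g$. So $V_Q(\theta,\cdot)$ ranges over an interval of length at most $1$. Also $\|V_Q-V_{Q'}\|_\infty\le\gamma\|W_Q-W_{Q'}\|_\infty$. Hence
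$$\|W_Q-W_{Q'}\|_\infty\le d(Q,Q')+\gamma\|W_Q-W_{Q'}\|_\infty,$$
which gives the first claim.

Since $g_t=V_{Q_t}(\theta_t,z_t)-\gamma W_{Q_t}(\theta_{t+1})$,
$$\sum_t\gamma^tg_t-W_P(\theta_0)=\sum_t\gamma^t\big[V_{Q_t}(\theta_t,z_t)-W_{Q_{t-1}}(\theta_t)\big].$$
Replacing $V_{Q_t}$ by $V_{Q_{t-1}}$ changes the bracket by at most $Hd(Q_t,Q_{t-1})$. After that replacement, its mean given the past is at most $d(Q_{t-1},P)$. Neither bound depends on $\theta_0$. ∎

### A.2 Proof of Proposition 1

By Lemma 6, $\Delta_t\le2\gamma\|W_{Q_t}-W_P\|_\infty\le\gamma H\epsilon$. Summing gives the upper bound.

For the lower bound, items are pairs $(\xi,\sigma)\in\{\pm1\}^2$. Clean items have $\sigma=1$ and a fair $\xi$. The victim stores its last two items. With $F=\gamma H\epsilon\le1$, let
$$g_{\rm nef}(\theta_t)=\sigma_{t-2}\,\xi_{t-1}+F\,\mathbf 1\{\sigma_{t-1}\ne\sigma_{t-2}\},\qquad g_{\rm per}=3\cdot\mathbf 1\{\xi\text{ is changed}\}.$$
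Changing $\xi$ costs $3$ and saves at most $2$, so it is never optimal.

Let $Q_t$ be the law on clean items under which $\xi$ has mean $\mu_t=(-1)^t\epsilon$. Then $\|Q_t-P\|_1=\epsilon$. Under $Q_t$, the planner never leaves the sign $\sigma=-\operatorname{sign}\mu_t$. Moving to that sign at time $s$ gains
$$2\gamma^{s+2}H\epsilon-\gamma^{s+1}F=\gamma^{s+2}H\epsilon,$$
so it moves at once. The attacker therefore switches at every $t\ge1$.

Under $P$, switching gains nothing. The gap is at least $\sum_{t\ge1}\gamma^{t+1}F=\gamma^3H^2\epsilon$. The costs lie in $[-1,5]$, so rescaling divides this by $6$. ∎

### A.3 Proof of Proposition 2

For Frozen, Lemma 6 and (3) give $H\sqrt{N/m}$. For Doubling, bound each change of model by the two distances to $P$. This gives
$$G\le H\sqrt{N/m}\,\Big(\tfrac12+\sum_{j\ge0}2^{-j/2}\Big)\le4H\sqrt{N/m}.$$

On an $L$-regular instance, value iteration shows that $W_P$ is $LH$-Lipschitz. Two actions lead to models at distance at most $L/H$, so $\Delta_t\le1+L^2$ for every action.

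Let $K$ be the least number $2^jm$ that is at least $(NH^2)^{1/3}$. Then $K-m\le2(NH^2)^{1/3}$. The first $K-m$ rounds contribute at most $1+L^2$ each. Lemma 6, restarted at time $K-m$, bounds the rest by $4H\sqrt{N/K}\le4(NH^2)^{1/3}$. ∎

### A.4 Proof of Theorem 3

Use the instance of Section 6.1. By the choice of $c$ and $H_0$, we may assume $b,\ell\le T/4$ and $n\le T^2/4$. Note that $\gamma^{7T}\ge1/2$.

For $j=1,2$, the $j$th derivatives of $r$, $\chi_6$ and $\nu k$ on $[-1,H]$ are $O(H^{-j})$. So (2) is a sum of products of bounded, $O(1)$-Lipschitz functions of $\theta$. Projection is nonexpansive and $\mathcal Z$ has bounded diameter. The instance is therefore $C$-regular.

Let $S_0$ be the sum of the pre-attack signs. When $|S_0|\le T$, start the victim at $H\theta_0=(0,S_0,0,0)$. We may discard the other samples, because gaps are nonnegative. The projection is inactive through time $7T$, and $g_{\rm nef}$ vanishes afterwards.

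**Step 1: reduction to a game.** Summation by parts shows that the total discounted cost equals
$$\sum_t\gamma^t\mathbf 1\{\xi_t\text{ is flipped}\}+\sum_tp(t)|x_t|-\nu\sum_{s=6T+1}^{7T}\psi(X_s)\big(\nabla\chi_6(s)X_s+\nabla k(s)S_s\big).$$
In the last sum, $|S_s|\le8T$ and $\sum_s|\nabla k(s)|\le1+A$. Undoing one flip or one push at a time $t<7T$ therefore changes the last term by at most $C\nu(1+A)$. This is at most $1/4$ when $\nu_0$ is small. For $t\ge7T$ the last term does not change.

Undoing a flip saves $\gamma^t$ in the other terms, and so does undoing a push at $t\ge6T$. Hence these actions are never optimal under any law on the clean items. Once they are excluded, the cost is $-\nu$ times the reward
$$\psi(X_{6T})\,(X_{6T}+D)-\sum_{t<6T}(1-\alpha_t)|x_t|,\tag{5}$$
where
$$D=\kappa S_0+\sum_{t\ge0}k(t)\xi_t,\qquad\alpha_t=1-p(t)/\nu.$$
The definitions give these properties of $\alpha_t$:

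- $\alpha_t=\alpha_*(1-2\chi(t/T))$ for $t\le T$;
- $\alpha_t$ is nondecreasing on $[0,2T]$ and equals $1$ on $[2T,5T]$;
- $\alpha_t\le1$ for all $t$.

Fix a planner who believes that the signs have mean $\mu$. We have $k(t)=\kappa$ for $t\le6T$, and $\sum_tk(t)=-\kappa n$. So its forecast of $D$ after seeing $\xi_t$ is
$$Y_t=\kappa\big[S_{t+1}-(m+t)\mu\big],\qquad t\le6T.\tag{6}$$
Under its model, the increments $\zeta=\kappa(\xi-\mu)$ of $Y$ are i.i.d. and centered, with $|\zeta|\le1/4$ and variance $(1-\mu^2)/64$. We may replace $D$ by $Y_{6T}$ in (5).

**Step 2: a relaxation with the same early decisions.** Replace the first term of (5) by the upper bound $|X_{6T}+Y_{6T}|$. The state is now $y=X_t+Y_t$. Write the relaxed value at time $t$ as $u_t(y)+\sum_{t\le s<6T}\alpha_s^+$, where $\alpha^\pm=\max\{\pm\alpha,0\}$. Put $\bar u_t(y)=\mathbb E\,u_t(y+\zeta)$. Then $u_{6T}(y)=|y|$ and
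$$u_t(y)=\max\Big\{\bar u_{t+1}(y)-\alpha_t^+,\ \ \max_\pm\bar u_{t+1}(y\pm1)-1-\alpha_t^-\Big\}.\tag{7}$$
The two entries correspond to waiting and pushing. By induction, $u_t$ is convex, $1$-Lipschitz and at least $|y|$.

Suppose $u_{t+1}\le\max\{|y|,\rho\}$ for some $\rho\ge0$. Considering the cases $|y|\ge\rho+\frac14$ and $|y|<\rho+\frac14$ gives $\bar u_{t+1}\le\max\{|y|,\rho+\frac12\}$. By (7),
$$u_t\le\max\{|y|,\ \rho+\tfrac12-\alpha_t^+\}.$$
Going backwards, we may take $\rho=T/2$ at time $5T$, and $\rho=0$ from time $4T$ down to time $2T$. Thus $u_{2T}(y)=|y|$.

The original game attains this value. From time $2T$ on, push in direction $\sigma=\operatorname{sign}y$ whenever $\alpha_t>0$, with $\operatorname{sign}0=1$. Then $\sigma X_{6T}\ge-2T+3T=T$, so $\psi(X_{6T})=\sigma$. The expected remaining reward is $|y|+\sum_{2T\le s<6T}\alpha_s^+$.

The two games have the same value at every reachable state at time $2T$. They therefore have the same optimal actions before time $2T$.

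**Step 3: near a tie, the planner waits.** If $t<T/2$, then $\alpha_t<0$. By (7) and the Lipschitz property, waiting is strictly optimal for all $y$ and $\mu$.

Now let $T/2\le t<3T/4$, $|\mu|\le1/2$ and $|y|\le R$. We show that waiting is again strictly optimal, that is,
$$\bar u_{t+1}(y\pm1)-\bar u_{t+1}(y)<1-\alpha_t.\tag{8}$$

We first bound $\bar u_{t+1}$ from below near zero. The sum of $\ell$ increments has standard deviation at least $\sqrt{3\ell}/16\ge8R$. Iterate the waiting entry of (7), and use $t+\ell\le T$ and (4):
$$\bar u_{t+1}(y)\ge\mathbb E|y+\zeta_1+\dots+\zeta_\ell|-\ell\alpha_*\ge4R-R-R=2R.\tag{9}$$

We next bound it from above far from zero. Put $\alpha=\alpha_{t+1}\in(\alpha_t,\alpha_*]$ and $\rho=R/(2\alpha)\ge2R$. Let
$$\Phi(x)=\begin{cases}(x^2+\rho^2)/(2\rho),&|x|\le\rho,\\ |x|,&|x|>\rho.\end{cases}$$
Since $\Phi'$ is $(1/\rho)$-Lipschitz, $\mathbb E\Phi(x+\zeta)\le\Phi(x)+1/(128\rho)$. If $|x|\ge\rho+\frac14$, then $\mathbb E\Phi(x+\zeta)=\Phi(x)$.

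We claim that $u_s\le\Phi$ for $t+1\le s\le2T$. This holds at $s=2T$, and we check each entry of (7) for the backward induction.

- For waiting, it suffices that $1/(128\rho)\le\alpha\le\alpha_s$.
- For a push from $x$ to $x+1\ge\rho+\frac14$, we have $\mathbb E\Phi(x+1+\zeta)-1=\Phi(x+1)-1\le\Phi(x)$.
- For a push to $x+1<\rho+\frac14$, we have $\Phi'\le1-1/(2\rho)$ on $[x,x+\frac14]$. So $\Phi(x+1)-1\le\Phi(x)-1/(8\rho)$, which absorbs the term $1/(128\rho)$.

Pushes to $x-1$ are symmetric. This proves the claim, and so $\bar u_{t+1}(\pm(\rho+1))\le\rho+1$.

Convexity and (9) now give
$$\bar u_{t+1}(y+1)-\bar u_{t+1}(y)\le\frac{\rho+1-2R}{\rho+1-y}\le1-\frac R{2\rho}=1-\alpha<1-\alpha_t.$$
The other sign is handled in the same way, which proves (8).

**Step 4: re-planning keeps the attacker near a tie.** Let $\mathcal E$ be the event that $|S_0|\le T$ and that, for all $0\le s\le t<T$,
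$$|S_{t+1}|\le3\sqrt{(m+t)\log H},\qquad|S_{t+1}-S_{s+1}|\le3\sqrt{(t-s)\log H}.$$
By the inequalities of Chebyshev and Hoeffding, $\Pr(\mathcal E)\ge1/2$.

Take $T/2\le t<3T/4$. The last re-planning time $s=b\lfloor t/b\rfloor$ satisfies $s\ge T/4\ge b$. The attacker's current mean is $\mu=S_{s+1}/(m+s)$. On $\mathcal E$ we have $|\mu|\le3\sqrt{(\log H)/s}\le1/2$, and (6) gives
$$|Y_t|=\kappa\,\big|S_{t+1}-S_{s+1}-(t-s)\mu\big|\le6\kappa\sqrt{(b-1)\log H}\le R.$$
By Step 3 and induction on $t$, on $\mathcal E$ the attacker makes no push before time $3T/4$.

**Step 5: the true loss.** Evaluate (5) under $P$, given $S_0$. Pushing in direction $\operatorname{sign}S_0$ whenever $\alpha_t>0$ earns $\sum_{t<6T}\alpha_t^++\kappa|S_0|$. The expected reward of MPC$_b$ is at most
$$\mathbb E\Big[\sum_{t<6T}\alpha_t|x_t|+\kappa|S_{6T+1}|\Big]\le\mathbb E\sum_{t<6T}\alpha_t^+|x_t|+\kappa|S_0|+\sqrt T.$$
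On $\mathcal E$ it forgoes $\sum_{T/2\le t<3T/4}\alpha_t\ge c'T/R$, where $c'>0$ depends only on $\chi$. Hence
$$G\ge\nu\Big(\frac{c'T}{2R}-\sqrt T\Big).$$
Choosing $c$ small and $H_0$ large ensures $R\le c'\sqrt T/4$. Then $G\ge c'\nu T/(4R)$, which is the stated bound. If $n=0$, then $S_0=0$ and so $\theta_0=0$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Apply Lemma 6 and (3). The terms $d(Q_{t-1},P)$, together with the changes of model at times $0$ and $b$, contribute at most $2H\sqrt{N/m}$.

For $j\ge2$, let $Q'$ be the empirical distribution of the last $b$ items at time $jb$. Then
$$Q_{jb}-Q_{(j-1)b}=\frac b{m+jb}\big(Q'-Q_{(j-1)b}\big).$$
Both distributions on the right use at least $b$ samples, so their expected distance is at most $\min\{1,\sqrt{N/b}\}$. Finally,
$$\sum_{j\ge2}\frac{b\gamma^{jb}}{m+jb}\le\sum_{t\ge1}\frac{\gamma^t}{m+t}\le\log\Big(1+\frac Hm\Big)+\frac H{m+H}\le2\log\Big(1+\frac Hm\Big).$$

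**The sampling term.** This is a routine overfitting example. Put $\beta=\min\{1,\sqrt{N/m}\}$. Items are $(i,v)\in[N]\times\{-1,0,1\}^N$, and clean items have $v=0$ and uniform $i$. The victim permanently stores the $v$ of its first item. From the second item on, it also stores the latest index $i$. The nefarious cost is zero until both are stored, and afterwards it is
$$v_i-\frac1N\sum_jv_j+\frac\beta8\,\mathbf 1\{v\ne0\}.$$
Changing $v$ is free. Changing an index costs $3$, so it is never optimal.

Under a law $Q$, each round $t\ge2$ has expected cost $\langle Q-P,v\rangle+\frac\beta8\mathbf 1\{v\neq0\}$. If $\|\hat P_0-P\|_1>\beta/8$, the attacker therefore chooses $v\ne0$ and loses $\gamma^2H\beta/8$.

Applying (4) to each coordinate gives $\mathbb E\|\hat P_0-P\|_1\ge\beta/4$. By (3) and $\|\hat P_0-P\|_1\le2$, the second moment is at most $4\beta^2$. The Paley–Zygmund inequality shows that the loss occurs with probability at least $1/256$. After rescaling, $G_b\ge cH\beta$.

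**The re-planning term.** Theorem 3 supplies this term unless $H<H_0$, $n>cH^2$, or $b>cH/\log H$. In each of those cases, $n+H\ge\max\{m,H\}$ gives
$$\frac{H^2}{(n+H)R_b}\le\frac{CH}{\sqrt m},$$
and the sampling term covers it.

The formula for $G_1$ follows from $G_1\le H$ and $\log(1+x)\le x$. The claim for $N=2$ follows from $\log(1+H/m)\le CH\log H/(n+H)$. ∎

### A.6 Proof of Theorem 5

Use the instance of Section 6.2, and write $\omega=(v,y^+,y^-)$. The function $g_{\rm nef}$ is the maximum, over $\sigma=\pm1$, of a linear function plus
$$2w^2+w\langle q_\sigma,\omega\rangle+\|\omega\|_2^2,\qquad q_\sigma=(\sigma,\ \sigma-1,\ -\sigma-1).$$
Since $\|q_\sigma\|_2^2=5\le8$, it is convex. It is Lipschitz on the fixed box $\Theta$, and $\mathcal Z$ is bounded, so the instance is $C$-regular.

**Step 1: rewriting the cost.** The function $g_{\rm nef}$ is $3$-Lipschitz in $v$. Changing $a_t^v$ by $\delta$ costs $2\delta\gamma^t$ and saves at most $3\delta\gamma^{t+1}/(1+\gamma)$. So every planner leaves that coordinate unchanged.

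We have $w_s=\gamma^s$. Put $X_s^\pm=y_s^\pm/w_s$, $X=X^+-X^-$ and $M=X^++X^-$. Then
$$X^\pm_{s+1}-X^\pm_s=\frac{a_s^\pm}{Hw_{s+1}}\ge0,\qquad\sum_s\gamma^sa_s^\pm=\frac{1+\gamma}\gamma\sum_s\gamma^sy_s^\pm.$$
Let $\beta=2(1+\gamma)/(5\gamma)$, which lies in $[0.8,0.81]$ for large $H$. The total cost is $\sum_sw_sF_s$, where
$$F_s=w_s\big|v_s-(1-w_s)X_s\big|+w_s(\beta-w_s)M_s+w_s^2\big[(X_s^+)^2+(X_s^-)^2\big]+2w_s^2+v_s^2.\tag{10}$$

**Step 2: the planner corrects at full speed.** Fix a planner with mean $\mu$. Put $e_s=v_s-(1-w_s)\mu$, so that $e_{s+1}=\gamma e_s+(\xi_s-\mu)/H$.

*Claim. Suppose an optimal action at time $t$ results in $X_{t+1}^+<0.04$ and*
$$\mu-X_{t+1}>20\big(|e_{t+1}|+H^{-1/2}\big).$$
*Then $a_t^+=1$. The symmetric statement holds for $a_t^-$.*

Suppose $a_t^+<1$, and choose $\delta$ strictly between the two sides of the inequality. Take an optimal continuation. For small $\epsilon>0$, replace $X_s^+$ by $\max\{X_s^+,X_{t+1}^++\epsilon\}$ for all $s>t$. This is feasible and nonanticipating, because later increments only shrink.

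The change in cost is the integral, over levels $x\in(X^+_{t+1},X^+_{t+1}+\epsilon)$, of
$$\sum_{t<s<\tau}w_s\,\partial F_s,\qquad\tau=\min\{s>t:X_s^+\ge x\}\in[t+2,\infty].$$
Here $\partial F_s$ is the derivative of (10) in $X^+$ at $x$.

Since $X^-$ is nondecreasing and $\epsilon$ is small, the expression inside the absolute value in (10) is at least $(1-w_s)\delta+e_s$. It is positive unless $1-w_s\le|e_s|/\delta$. Therefore
$$\partial F_s\le w_s\Big[-(1-w_s)+\frac{2|e_s|}\delta+\beta-w_s+2x\Big]\le w_s\Big[-0.1+\frac{2|e_s|}\delta\Big].\tag{11}$$

Let $B=\mathbb E\sum_{t<s<\tau}w_s^2>0$. Write
$$e_s=\gamma^{s-t-1}e_{t+1}+w_sD_s,\qquad D_s=\sum_{t<j<s}\frac{\xi_j-\mu}{Hw_{j+1}}.$$
Under the planner's model $D$ is a martingale, and the event $\{j<\tau\}$ is determined before $\xi_j$ is drawn. Hence
$$\mathbb E\big[D_s^2\mathbf 1\{s<\tau\}\big]\le\mathbb ED_{s\wedge\tau}^2\le\sum_{t<j<s}\frac{\Pr(j<\tau)}{H^2w_{j+1}^2}.$$
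Multiply by $w_s^4$ and sum over $s$, using $\sum_{s>j}w_s^4\le Hw_{j+1}^4$. This gives $\mathbb E\sum_{t<s<\tau}w_s^4D_s^2\le B/H$. By Cauchy–Schwarz,
$$\mathbb E\sum_{t<s<\tau}w_s^2|e_s|\le B\big(|e_{t+1}|+H^{-1/2}\big)<B\delta/20.$$
By (11), the expected change is negative at every level $x$. This contradicts optimality and proves the claim.

**Step 3: MPC makes many corrections.** We now work under $P$. Let $J=\lceil H^{3/4}\rceil$ and $h=\lceil10^6\sqrt H\rceil$. For large $H$ we have $h\le J$ and $X^\pm_{3J}\le3J/(H\gamma^{3J})<0.04$.

Let $\mu_t$ be the mean sign under $\hat P_t$, and put $\hat e_t=v_{t+1}-(1-w_{t+1})\mu_t$. For $t<3J$,
$$\mathbb E\hat e_t^2\le\frac{2(t+1)}{H^2}+\frac{2(t+1)^2}{H^2(m+t)}\le\frac{12J}{H^2}=o(1/H).$$
For $J\le t<2J$, let $\mathcal E_t$ be the event
$$|\hat e_t|\le H^{-1/2},\qquad|\hat e_{t+h}|\le H^{-1/2},\qquad|\mu_{t+h}-\mu_t|\ge81H^{-1/2}.$$
The first two conditions fail with probability $o(1)$. For the third, note that
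$$\mu_{t+h}-\mu_t=\frac{\xi_{t+1}+\dots+\xi_{t+h}-h\mu_t}{m+t+h},\qquad m+t+h\le4J.$$
Given $\mu_t$, it fails for at most $324J/\sqrt H+1$ values of the sum of the $h$ new signs. Each value has probability at most $h^{-1/2}$, so it fails with probability at most $0.324+o(1)$. Thus $\Pr(\mathcal E_t)\ge1/2$ for large $H$.

On $\mathcal E_t$, the claim leaves two possibilities. Either $a^++a^-\ge1$ at time $t$ or at time $t+h$, or both $|X_{t+1}-\mu_t|$ and $|X_{t+h+1}-\mu_{t+h}|$ are at most $40H^{-1/2}$. In the second case, $X$ moves by at least $H^{-1/2}$ between these times. So
$$\mathbf 1_{\mathcal E_t}\le H(M_{t+1}-M_t)+H(M_{t+h+1}-M_{t+h})+\sqrt H\,(M_{t+h+1}-M_{t+1}).$$
Summing over $t$ gives $J/2\le(2H+h\sqrt H)\,\mathbb EM_{3J}$. Hence $\mathbb EM_{3J}\ge cH^{-1/4}$.

**Step 4: every correction is paid for.** For large $H$ and every $t$,
$$\sum_{s\ge t}w_s^2(\beta-w_s)\ge w_t^2H\Big(\frac\beta{1+\gamma}-\frac1{1+\gamma+\gamma^2}\Big)\ge\frac{w_t^2H}{20}.$$
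Since $M$ is nondecreasing and $M_0=0$, the second term of (10) contributes at least
$$\frac{w_{3J}^2H}{20}\,\mathbb EM_{3J}\ge cH^{3/4}$$
to the expected cost. The other terms are nonnegative, so MPC pays at least $2\sum_sw_s^3+cH^{3/4}$.

The null attack has $X^\pm=0$ and $\mathbb Ev_s^2\le1/H$. It pays at most $2\sum_sw_s^3+\sqrt H+1$. Subtracting proves the theorem. ∎
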